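# A SHORT CONVERGENCE PROOF FOR THE HYBRID METHOD FOR MULTI-COMMODITY SPATIAL EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of Pang's convergence theorem for block successive overrelaxation applied to a linear complementarity problem with matrix $P^TAP$. The assumptions are the original ones: $A$ is symmetric positive definite, $P$ is block diagonal, every nonzero nonnegative null vector of a block of $P$ has positive cost, and the relaxation bound lies in $(0,2)$. The iterates are then bounded and all their limit points are solutions, however the subproblem solutions are chosen. The proof rests on one identity, which splits the decrease of the objective into a complementarity gap and a quadratic term. Under the same assumptions, we also show that the method passes its stopping test after finitely many iterations if the relaxation bound is at least one.

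**Key Words.** Block relaxation, Linear complementarity, Singular diagonal blocks, Descent identity, Spatial equilibrium.

## 1. INTRODUCTION

Block successive overrelaxation (SOR) for symmetric linear complementarity problems goes back to Cottle, Golub and Sacher [2]. Pang [6, 7] applied it to multi-commodity spatial equilibrium models, with one block for each commodity. His principal result, Theorem 5 of [6], gives conditions under which the iterates have a limit point and every limit point is a solution.

The purpose of this paper is to prove that theorem by a direct calculation. The obstacle is that the diagonal blocks of the matrix may be singular. A subproblem can then have many solutions, and the difference of consecutive iterates need not tend to zero. One therefore cannot simply pass to the limit in the subproblems.

There are several earlier treatments. The report [6] sketches a proof: a quadratic objective decreases, its decrease bounds the iterates, and the argument that limit points are solutions is left to the reader. Convergence is also established in the journal version [7]. Cottle and Pang [3] analyze a related block SOR method through Zangwill's theorem, which requires a closed point-to-set iteration map.<sup>1/</sup> Without relaxation, the method is exact block coordinate descent, for which nonunique block minimizers are handled in [4, 5, 9].

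Among these last works, the most elementary argument for quadratic objectives appears to be that of Sun and Hong [9, Section 3]. It has three stages: a descent inequality, a bound on the optimality gap obtained by comparison with an optimal solution, and a recursion combining the two. It yields a convergence rate, which we do not seek, but it does not cover relaxation.

Our observation is that the first stage is enough, provided nothing is thrown away in it. The term discarded in the descent inequality of [9, Lemma 3.1] is, in the present setting, the product of the *new* slack vector with the *old* iterate. If this term is kept, it tends to zero along with the decrease of the objective, and complementarity in the limit follows at once. We thus need no closed map, no comparison with an optimal solution, no recursion, and no convergent subsequences of subproblem solutions or step lengths. Underrelaxation, overrelaxation and truncated steps are covered by the same formula.

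The objective function and its use to bound the iterates are taken from [6], and the compactness argument is standard. Exact descent identities that retain such a first-order term are also known. One underlies Boyle and Dykstra's analysis of cyclic projections [1], and Park [8, (3.13)] has one for subspace corrections with uniquely solvable local problems. What we add is the use of this term to settle the relaxed method with singular blocks directly.

<sup>1/</sup> The full texts of [3] and [7] were not available to us, so we make no line-by-line comparison with them.

## 2. THE PROBLEM AND THE METHOD

Let $P=\operatorname{diag}(P_1,\dots,P_m)$, and partition the square matrix $A=(A_{ij})$ and the vectors $r$, $s$, $z$ conformally. Write

$$q=r+P^Ts,\qquad M=P^TAP,\qquad M_{ij}=P_i^TA_{ij}P_j,\qquad w(z)=q+Mz .$$

The problem is to find $z$ with

$$z\ge 0,\qquad w(z)\ge 0,\qquad w(z)^Tz=0. \tag{2.1}$$

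In this notation, the method of [6] reads as follows.

**Algorithm**

*Step 0.* Choose $z^0\ge0$, a bound $\bar\omega\in(0,2)$ and a tolerance $\epsilon>0$. Set $k=0$.

*Step 1.* For $i=1,\dots,m$ in turn, find any $z_i^{k+1/2}$ such that

$$z_i^{k+1/2}\ge0,\qquad v_i^k\ge0,\qquad (v_i^k)^Tz_i^{k+1/2}=0, \tag{2.2}$$

where the slack vector is

$$v_i^k=w_i(z_1^{k+1},\dots,z_{i-1}^{k+1},\,z_i^{k+1/2},\,z_{i+1}^k,\dots,z_m^k).$$

Put $d_i^k=z_i^{k+1/2}-z_i^k$ and $z_i^{k+1}=z_i^k+\omega_i^{k+1}d_i^k$, where $\omega_i^{k+1}$ is the largest number not exceeding $\bar\omega$ that makes $z_i^{k+1}\ge0$.

*Step 2.* Stop if every scalar component $\ell$ with $(z^{k+1})_\ell>0$ or $(w(z^{k+1}))_\ell<0$ satisfies $|(w(z^{k+1}))_\ell|\le\epsilon$. Otherwise increase $k$ by one and repeat Step 1.

Every step length in $[0,1]$ preserves nonnegativity, so

$$\min(1,\bar\omega)\le\omega_i^{k+1}\le\bar\omega. \tag{2.3}$$

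Throughout, $\{z^k\}$ is the infinite sequence obtained by ignoring the stopping test, and $v^k=(v_1^k,\dots,v_m^k)$.

## 3. CONVERGENCE

The following is Theorem 5 of [6].

**Theorem 1.** *Let $A$ be symmetric positive definite, and assume that for no $i$ is there a vector $y_i$ with*

$$0\le y_i\ne0,\qquad P_iy_i=0,\qquad r_i^Ty_i\le0. \tag{3.1}$$

*Then every subproblem (2.2) is solvable. However its solutions are chosen, $\{z^k\}$ is bounded and so has a limit point, and each limit point solves (2.1).*

**Proof.** Let $f(z)=q^Tz+\frac12z^TMz$, whose gradient is $w(z)$, and let $L=\{z\ge0: f(z)\le f(z^0)\}$.

*(a) The closed set $L$ is bounded.* Otherwise there are $x^n\in L$ with $\|x^n\|\to\infty$ and $x^n/\|x^n\|\to y$, where $0\le y\ne0$. Dividing $f(x^n)\le f(z^0)$ by $\|x^n\|^2$ gives $y^TMy\le0$, so $Py=0$. Dividing $q^Tx^n\le f(z^0)$ by $\|x^n\|$ gives $r^Ty=q^Ty\le0$. Some nonzero block of $y$ then satisfies (3.1), a contradiction.

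*(b) One block update.* Suppose that the current point $x=(z_1^{k+1},\dots,z_{i-1}^{k+1},z_i^k,\dots,z_m^k)$ lies in $L$. Since $L$ is compact, $f$ attains its minimum over all nonnegative values of block $i$, the other blocks being fixed. The first-order conditions for this minimum are (2.2), so the subproblem is solvable.

Take any solution, let $x'$ be the updated point, and abbreviate $d=d_i^k$, $v=v_i^k$, $\omega=\omega_i^{k+1}$. We have $w_i(x)=v-M_{ii}d$, and (2.2) gives $v^Td=-v^Tz_i^k$. Hence

$$
\begin{aligned}
f(x)-f(x')&=-\omega\,w_i(x)^Td-\tfrac12\omega^2\,d^TM_{ii}d\\
&=\omega\;v^Tz_i^k+\omega\left(1-\tfrac{\omega}{2}\right)(P_id)^TA_{ii}(P_id).
\end{aligned}\tag{3.2}
$$

Both terms are nonnegative, so $x'\in L$. By induction, the algorithm is well defined and stays in the compact set $L$.

*(c) The limit.* The successive values of $f$ are nonincreasing and bounded below, so the left side of (3.2) tends to zero. By (2.3), both coefficients on the right are at least $\min(1,\bar\omega)(1-\bar\omega/2)>0$. As $A_{ii}$ is positive definite, we obtain

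$$(v^k)^Tz^k\to0\qquad\text{and}\qquad P_id_i^k\to0\quad\text{for every } i. \tag{3.3}$$

Since $M_{ij}=P_i^TA_{ij}P_j$, it follows that

$$v_i^k-w_i(z^k)=M_{ii}d_i^k+\sum_{j<i}\omega_j^{k+1}M_{ij}d_j^k\;\to\;0. \tag{3.4}$$

If $z^k\to z^*$ along a subsequence, then $v^k\to w(z^*)$ along it by (3.4). The relations $z^k\ge0$, $v^k\ge0$ and $(v^k)^Tz^k\to0$ now give (2.1) at $z^*$. Q.E.D.

**Remark.** The proof never asserts that $z^{k+1}-z^k\to0$, and this can be false. Take $m=1$, $P=(1\;\;1)$, $A=1$, $r=(1,1)^T$, $s=-2$ and $1\le\bar\omega<2$. The assumptions hold, and the solutions of each subproblem are the nonnegative vectors whose entries sum to one. The iterates may therefore alternate between $(1,0)^T$ and $(0,1)^T$.

The two consequences drawn in [6], namely its Proposition 6 and Theorem 7, follow quickly.

**Proposition 2.** *Under the assumptions of Theorem 1, $Pz^k\to Pz^*$ for every limit point $z^*$ of $\{z^k\}$.*

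**Proof.** By monotonicity, $f(z^k)\to f(z^*)$. Expanding $f$ about $z^*$ and using $w(z^*)^Tz^*=0$, we get

$$f(z^k)-f(z^*)=w(z^*)^Tz^k+\tfrac12(Pz^k-Pz^*)^TA(Pz^k-Pz^*).$$

Both terms on the right are nonnegative, so both tend to zero. Q.E.D.

We recall how the two spatial models are written in the form (2.1) in [6]. In both, reordering the rows and columns of $A$ by region makes it block diagonal, and its blocks are then the regional price coefficient matrices. In the transshipment model, $r$ is the vector $c$ of transportation costs. In the transportation model, $z_i$ consists of the flows and excess supplies of commodity $i$, and

$$r_i=\begin{pmatrix}c_i\\0\end{pmatrix},\qquad P_i=\begin{pmatrix}D_i&0\\S_i&I\end{pmatrix},$$

where $D_i$ and $S_i$ are the demand and supply incidence matrices.

**Theorem 3.** *In either formulation, let the regional price coefficient matrices be symmetric positive definite and let $c>0$. Then the conclusions of Theorem 1 and Proposition 2 hold.*

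**Proof.** The reordering shows that $A$ is symmetric positive definite. In the transshipment case, $r>0$ excludes (3.1). In the transportation case, let $y_i=(X,\mu)\ge0$. Then $r_i^Ty_i\le0$ forces $X=0$, after which $P_iy_i=0$ forces $\mu=0$. Q.E.D.

The slack vectors also show when the stopping test is effective.

**Proposition 4.** *Under the assumptions of Theorem 1, if $1\le\bar\omega<2$, the test in Step 2 is passed after finitely many iterations.*

**Proof.** By (2.3), all step lengths are at least one. Since

$$z_i^{k+1}=\omega_i^{k+1}z_i^{k+1/2}-(\omega_i^{k+1}-1)z_i^k,$$

a component of $z_i^{k+1}$ can be positive only if that of $z_i^{k+1/2}$ is positive. The corresponding component of $v_i^k$ is then zero by (2.2). Together with $v^k\ge0$, this shows that every component $\ell$ examined in Step 2 satisfies

$$|(w(z^{k+1}))_\ell|\le\|w(z^{k+1})-v^k\|.$$

The right side tends to zero by (3.4), because (3.3) gives $w(z^{k+1})-w(z^k)\to0$. Q.E.D.

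**Remark.** The restriction $\bar\omega\ge1$ is needed here. For the scalar data $P=A=r=z^0=1$, $s=0$ and $\bar\omega<1$, we have $z^k=(1-\bar\omega)^k>0$ and $w(z^k)>1$. The iterates converge to the solution, but the test is never passed if $\epsilon\le1$.

## 4. CONCLUSION

We have proved Pang's theorem under its original assumptions, using only the compactness of a level set and the identity (3.2). The quadratic term of the identity yields feasibility of the limit points, and the linear term then yields complementarity. Convergence of the whole sequence $\{z^k\}$ cannot be added to the theorem without a rule for choosing among subproblem solutions, as the first remark in Section 3 shows.
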